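\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{How Far Can Sigmoid Smoothing Reduce End-Cut Preference\\ in Survival Trees?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smooth sigmoid surrogate (SSS) replaces the indicator in the logrank splitting statistic by a logistic function, and has been reported to avoid end-cut preference when its shape parameter is well chosen. We determine the best that any choice can do. Under the null hypothesis, the smallest attainable probability of cutting within $\varepsilon$ of the boundary is asymptotic to
$C_\star(\log\frac1\varepsilon)^{-\gamma}(\log\log\frac1\varepsilon)^{-1-\gamma/2}$,
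with $C_\star$ and $\gamma=26.94\ldots$ given in closed form. This holds whenever $\varepsilon\to0$ and $\varepsilon\ge n^{-\kappa}$ for some $\kappa<1$. The obstruction is an atom at the boundary, where one child is empty. We then show that a different sigmoid removes it. With the Laplace distribution function, no data set with a nonzero statistic produces an empty child, and at a fixed shape the end-cut probability is $\exp\{-\Theta(\varepsilon^{-1/2})\}$ in large samples.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Survival trees adapt recursive partitioning \citep{Breiman} to censored event times. The usual rule splits a node at the cutpoint with the largest two-sample logrank statistic \citep{Segal,LeBlanc}. Like other rules that maximize a standardized statistic, it tends to cut an uninformative covariate near an end of its range. This is called end-cut preference (ECP).

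For greedy regression and causal trees, ECP has been studied quantitatively. \citet{CKT} and \citet{CKY} used the theorem of \citet{DE} to bound the probability of very small children from below, and \citet{Xu} extended such bounds to weak signals. \citet{Zhang} avoid the problem by changing the criterion. The smooth sigmoid surrogate (SSS) of \citet{Su24} keeps the criterion and replaces the indicator $I(Z\le c)$ by a logistic function with shape parameter $a$. \citet{Zhou} build survival trees on it. The closest work to ours is \citet{Su25}, who expands the variance of the smoothed logrank statistic. That paper concludes that $a=o(n)$ mitigates ECP (its Theorem~2), and that a suitably bounded $a$ places the cut in $[\varepsilon,1-\varepsilon]$ with probability tending to one (its Corollary~1).

In this article we study the distribution of the smoothed cut itself, for all sequences of shapes. A bounded shape leaves an empty child with probability bounded away from zero, and the same argument disproves the conclusion of the corollary just quoted. A diverging shape sends the cut to the boundary in probability. Optimizing between these two failures, we find the exact asymptotics of the smallest end-cut probability. It decays only like a power of $\log(1/\varepsilon)$, whereas a uniformly random cut achieves $2\varepsilon$. We then construct a surrogate that does much better: the Laplace sigmoid gives a stretched-exponential decay, whose order we determine. To our knowledge, no rate for the end-cut probability of a smoothed split was previously known.

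Section~\ref{sec-logistic} gives the sharp lower bound for the logistic surrogate. Section~\ref{sec-laplace} treats the Laplace surrogate, and Section~\ref{sec-discussion} discusses the scope of the results.

\section{End-Cut Preference with the Logistic Surrogate}
\label{sec-logistic}

The data are $\{(T_j,\delta_j,Z_j)\}_{j=1}^n$, with untied event times $t_1<t_2<\cdots$. At $t_k$, let $i_k$ be the failing subject, $\mathcal R_k$ the risk set, $Y_k=|\mathcal R_k|$, and $w_k$ a weight determined by the outcomes $\{(T_j,\delta_j)\}$. We work in the null setting of \citet{Su25}.

\begin{assumption}\label{asm}
The $Z_j$ are independent and uniform on $(0,1)$, and independent of the outcomes. Also $|w_k|\le1$ and $\Omega:=\sum_kw_k^2\ge\rho n$ for a constant $\rho>0$.
\end{assumption}

\noindent Probabilities are conditional on the outcomes, and limits hold along every sequence of outcomes satisfying the assumption. For the ordinary logrank statistic with i.i.d.\ outcomes and $\Pr(\delta=1)>\rho$, the bound on $\Omega$ fails with exponentially small probability. The theorems then hold unconditionally too.

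A \emph{sigmoid} is a distribution function $F$ with a positive, continuous, even density. The logistic sigmoid is $\sigma(y)=1/(1+e^{-y})$. For $a>0$, put $s(z;c)=F(a(c-z))$ and
\[
b_k(c)=\frac1{Y_k}\sum_{j\in\mathcal R_k}s(Z_j;c),\qquad
N(c)=\sum_kw_k\{s(Z_{i_k};c)-b_k(c)\},\qquad
S^2=\sum_kw_k^2b_k(1-b_k).
\]
The smoothed logrank statistic is $Q=q^2$, where $q=N/S$. Let $\hat c$ maximize $Q$ over $[0,1]$, which is the search domain in the simulations of \citet{Su25}, and let
\[
\hat d=\hat d_a=\min(\hat c,1-\hat c).
\]
If $\hat d=0$, one child is empty. The reflection $(Z_j,c)\mapsto(1-Z_j,1-c)$ preserves $Q$, so the two ends behave alike. Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]$, and $C$ is a positive constant that may change from line to line.

\subsection{The Main Results}

With $\ell=\log2$, define
\[
\gamma=\frac{16\ell^2-6}{\ell(16\ell-11)}=26.94\ldots,\qquad
C_\star=\frac{\pi^{\gamma/2-1}\,\Gamma(\gamma)\,\ell\sqrt{16\ell-11}}{2^{\gamma}\sqrt3\,(1-\ell)},
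\]
and
\[
\Psi(x)=C_\star(\log x)^{-\gamma}(\log\log x)^{-1-\gamma/2}.
\]

\begin{theorem}\label{thm:floor}
Let $F=\sigma$ and let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[(i)] For every fixed $\varepsilon>0$, $\ \liminf_n\inf_{a>0}\Pr(\hat d_a\le\varepsilon)>0$.
\item[(ii)] If $\varepsilon_n\to0$ and $\varepsilon_n\ge n^{-\kappa}$ for some $\kappa<1$, then
\[
\inf_{a>0}\Pr(\hat d_a\le\varepsilon_n)\ \sim\ \Psi(1/\varepsilon_n).
\]
The shape $a=1/\{\varepsilon_n\log^2(1/\varepsilon_n)\}$ attains the infimum asymptotically.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:floor} rests on a description of each regime of the shape parameter.

\begin{theorem}\label{thm:regimes}
Let $F=\sigma$ and $a=a_n$, and let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[(i)] If $a_n$ is bounded, then $\liminf_n\Pr(Q\text{ is strictly monotone on }[0,1])>0$. If $a_n\to0$, the limit is $1-\frac2\pi\arctan(\sqrt{15}/2)=0.303\ldots$. If $a_n$ has a finite positive limit, the first assertion holds for every real-analytic sigmoid.
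\item[(ii)] If $a_n\to\infty$, then $\hat d\to0$ in probability.
\item[(iii)] If $a_n\to\infty$ and $a_n\le n^\kappa$ for some $\kappa<1$, then
\[
\frac{\log(1/\hat d)}{\log a_n}\Rightarrow\mathrm{Uniform}(0,1)
\quad\text{and}\quad
\Pr(\hat d=0)\sim\Pr\Big(\hat d\le\frac1{a_n\log^2a_n}\Big)\sim\Psi(a_n).
\]
\end{enumerate}
\end{theorem}

When $Q$ is strictly monotone, a search over midpoints between order statistics splits off a single subject. Part (i) therefore contradicts the probability statement in Corollary~1 of \citet{Su25} for every bounded sequence of shapes. That corollary infers the location of the maximum from a gap in variances. For bounded shapes the maximum stays bounded in probability, and a variance gap does not localize it. Part (iii) covers the choice $a=\sqrt n$ considered in the same paper.

\subsection{Auxiliary Lemmas}

We first write $N$ in terms of the logrank scores \citep{Peto},
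\[
r_j=\sum_kw_k\Big\{I(j=i_k)-\frac{I(j\in\mathcal R_k)}{Y_k}\Big\},\qquad
\nu^2=\sum_jr_j^2,\qquad \tau=\max_j\frac{|r_j|}\nu .
\]
Let $B$ be a Brownian bridge, and define
\[
B_n(z)=\frac1\nu\sum_jr_jI(Z_j\le z),\qquad
K_af(c)=\int_0^1aF'(a(c-z))f(z)\,dz,
\]
\[
b(c)=\int_0^1s(z;c)\,dz,\qquad v=b(1-b),\qquad X=K_aB/\sqrt v .
\]
Let $G_k$ be the empirical distribution function of $\{Z_j:j\in\mathcal R_k\}$. Since $\sum_jr_j=0$, integration by parts gives
\begin{equation}\label{eq:rep}
N(c)=\sum_jr_js(Z_j;c)=\nu K_aB_n(c),\qquad b_k-b=K_a(G_k-\mathrm{id}).
\end{equation}
The $Y_k$ are distinct integers in $[1,n]$. Hence $e_n(z):=n^{-1}\sum_k|G_k(z)-z|$ satisfies
\begin{equation}\label{eq:en}
\E\,e_n(z)\le\frac1n\sum_k\sqrt{z(1-z)/Y_k}\le2\sqrt{z(1-z)/n}.
\end{equation}

\begin{lemma}\label{lem:basic}
We have $\nu^2=\Omega+O(\log n)$ and $\tau=O(n^{-1/2}\log n)$. For $[z,z+y]\subset[0,1]$ with $y\le1/2$, and $\lambda>0$,
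\begin{equation}\label{eq:max}
\Pr\Big(\sup_{0\le t\le y}|B_n(z+t)-B_n(z)|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{4y+\lambda\tau}\Big).
\end{equation}
The same bound holds for $B$ with $\tau=0$. Moreover $B_n\Rightarrow B$. If $a_n\to a\in(0,\infty)$, then $q\Rightarrow X$ in $C[0,1]$, and also in $C^1[0,1]$ when $F\in C^2$.
\end{lemma}

\begin{proof}
The $k$th vector in braces in the definition of $r_j$ is supported on $\mathcal R_k$, sums to zero, and is constant on $\mathcal R_{k+1}$. These vectors are therefore orthogonal, with squared norms $1-1/Y_k$. As $\sum_k1/Y_k\le1+\log n$, the first two claims follow.

For \eqref{eq:max} we may take $z=0$, because the increments are stationary. The process $B_n(t)/(1-t)$ is a martingale. At $t=y$ it is a sum of independent centered terms bounded by $\tau$, with total variance at most $2y$. Doob's inequality with Bernstein's bound on the moment generating function gives \eqref{eq:max}. The proof for $B$ is the same.

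The process $B_n$ has exactly the covariance of $B$. Lindeberg's theorem gives finite-dimensional convergence and \eqref{eq:max} gives tightness. By \eqref{eq:rep} and \eqref{eq:en}, $S^2/\nu^2\to v$ in probability in the stated space. The continuous mapping theorem finishes the proof.
\end{proof}

For large shapes we use the stationary Ornstein--Uhlenbeck process $O$ with covariance $e^{-|t|/2}$, defined as in \citet{Miller} by
\[
O(\operatorname{logit}c)=B(c)/\sqrt{c(1-c)}.
\]
Let $M_T$ be the maximum of $|O|$ over an interval of length $T$. Write $u_T=\sqrt{2\log T}$, and let $\phi$ be the standard normal density. The theorem of \citet{DE} (see also \citealp[Chapter~12]{LLR}) states that
\begin{equation}\label{eq:DE}
\Pr(M_T\le u)\to e^{-y}\qquad\text{if }T,u\to\infty\text{ and }Tu\phi(u)\to y\in(0,\infty).
\end{equation}
Thus $M_T/u_T\to1$ in probability, and $\xi_T:=TM_T\phi(M_T)$ converges in law to a standard exponential variable.

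\begin{lemma}\label{lem:OU}
(a) For all sufficiently large $u$ and all $T$, $\ \Pr(M_T\le u)\le2\cdot2^{-Tu\phi(u)/2}$.

(b) Let $I_1\subset I_2$ be concentric intervals with $|I_2|=T\to\infty$ and $|I_1|/T\to y\in(0,1)$. If $w=O(1/T)$, then
$\Pr(\max_{I_1}|O|>\sup_{I_2\setminus I_1}|O|+w)\to y$.
\end{lemma}

\begin{proof}
(a) Put $T_0=1/\{u\phi(u)\}$. The process started at $x\in[-u,u]$ is $O(t)+\{x-O(0)\}e^{-t/2}$. If it stays in $[-u,u]$ until time $2T_0$, and $|O(0)|\le u$, then $\max_{[T_0,2T_0]}|O|\le u+2ue^{-T_0/2}$. By \eqref{eq:DE}, it stays that long with probability at most $e^{-1}+o(1)<1/2$, uniformly in $x$. Now apply the Markov property $\lfloor T/(2T_0)\rfloor$ times.

(b) Delete a piece of length $\sqrt T$ from each end of $I_1$. By \eqref{eq:DE}, the maximum over $I_1$ is unchanged with probability tending to one. Since $O$ is strongly mixing, the maxima over the three separated intervals are asymptotically independent. The map $u\mapsto Tu\phi(u)$ decreases for $u>1$. In the limit it sends the inner and outer maxima to independent exponential variables with rates $y$ and $1-y$. A shift by $w$ changes these by a factor $1+o_P(1)$, and the first is the smaller with probability $y$.
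\end{proof}

The next lemma couples $q$ with $X$ accurately enough to compute probabilities of polylogarithmic size. Let $A=A_n\to\infty$ with $A\le n^\kappa$ and $\kappa<1$. Set
\[
L=\log A,\qquad \eta=L^7/A,\qquad \mathcal I=[\eta,1-\eta].
\]
The interval $\operatorname{logit}\mathcal I$ has length $T\sim2L$. Call an event \emph{negligible} if its probability is $O(L^{-k})$ for every $k$. A dot denotes differentiation in $x=ac$.

\begin{lemma}\label{lem:couple}
Let $F=\sigma$ and $a=a_n\ge A$. The bridge $B$ can be chosen so that (a) and (b) hold outside a negligible event, and (c) holds.
\begin{enumerate}
\item[(a)] For $c\in\mathcal I$, both $q(c)$ and $X(c)$ are within $1/L$ of $O(\operatorname{logit}c)$.
\item[(b)] If $a=A$, then $\|q-X\|+\|\dot q-\dot X\|\le1/L$ and $\|X\|+\|\dot X\|+\|\ddot X\|\le L^{1/3}$.
\item[(c)] If $a=A$, then $\sup_{c\notin\mathcal I}(|X|+|\dot X|+|\ddot X|)=O_P(\sqrt{\log\log L})$.
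\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(z)=z(1-z)+1/A$. Divide $[0,1]$ into $p=O(L^7)$ cells, each of mass between $L^{-6}/2$ and $L^{-6}$ under $dz/h(z)$. Since $|h'|\le1$, the function $\log h$ varies by at most $L^{-6}$ on a cell, and the cell has length of order $L^{-6}h$. Apply \eqref{eq:max} with $\lambda=L^{-2}\sqrt h$. Outside a negligible event, $B_n$ and $B$ oscillate by at most $CL^{-2}\sqrt h$ on every cell.

Yurinskii's coupling \citep[Chapter~10, Theorem~10]{Pollard} states the following. Let $\zeta_j$ be independent centered vectors in $\mathbb R^p$, and let $\Delta=p\lambda^{-3}\sum_j\E|\zeta_j|^3$. Then there is a centered Gaussian vector with the covariance of $\sum_j\zeta_j$ that lies within $3\lambda$ of this sum, except with probability $C\Delta(1+|\log\Delta|/p)$.

Apply this with $\lambda=L^{-2}$ to the values of $B_n/\sqrt h$ at the grid points. Here $|\zeta_j|\le\tau\sqrt{pA}$ and $\sum_j\E|\zeta_j|^2\le p$. So $\Delta\le L^6p^{5/2}\tau\sqrt A$, which is at most a negative power of $n$. Extend the Gaussian vector to $B/\sqrt h$ by conditional sampling. Outside a negligible event we then have, on all of $[0,1]$,
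\begin{equation}\label{eq:three}
|B_n-B|\le CL^{-2}\sqrt h,\qquad |B|\le CL^{1/4}\sqrt h,\qquad e_n\le CL^{-2}h .
\end{equation}
The second bound follows from Gaussian tails at the grid points and the oscillation bound. For the third, \eqref{eq:en} and Markov's inequality give failure probability at most $2L^2\sqrt{A/n}$ at each grid point, and monotonicity of the $G_k$ extends the bound to the cells.

We have $|\sigma''|,|\sigma'''|\le\sigma'(y)\le e^{-|y|}$ and $h(c-y/a)\le h(c)(1+|y|)$. Consequently, if $|f|\le h^\theta$ with $\theta\in\{\frac12,1\}$, then $K_af$ and its first two dot derivatives are bounded by $Ch^\theta$. By \eqref{eq:rep} and \eqref{eq:three}, $N/\nu-K_aB$ and its dot derivative are $O(L^{-2}\sqrt h)$. Also
\[
n^{-1}\sum_k\big(|b_k-b|+|\dot b_k-\dot b|\big)\le2K_ae_n\le CL^{-2}h .
\]
Direct integration gives
\[
b(c)=c+a^{-1}\{\log(1+e^{-ac})-\log(1+e^{-a(1-c)})\}.
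\]
Hence $v+|\dot v|+|\ddot v|\le Ch$, and $S^2/\nu^2-v$ and its dot derivative are $O(L^{-2}h)$. The formula also shows that $v=c(1-c)\{1+O(L^{-7})\}\asymp h$ on $\mathcal I$, and that $v\asymp h$ on $[0,1]$ when $a=A$. Wherever $v\asymp h$, we obtain
\[
|q-X|+|\dot q-\dot X|\le CL^{-7/4},\qquad |X|+|\dot X|+|\ddot X|\le CL^{1/4}.
\]
This proves (b).

For (a), extend $B$ by zero and write
\[
K_aB(c)-B(c)=\int\sigma'(y)\{B(c-y/a)-B(c)\}\,dy.
\]
If $c\in\mathcal I$ and $|y|\le L$, then $|y|/a\le2L^{-6}h(c)$, so $c-y/a$ is a bounded number of cells from $c$. This range contributes $O(L^{-2}\sqrt h)$. By \eqref{eq:three}, the range $|y|>L$ contributes $O(e^{-L/2}\sqrt h)$. Part (a) follows.

For (c), write $B(z)=W(z)-zW(1)$ with $W$ a Brownian motion. Scaling by $A$ and the law of the iterated logarithm give $\sup_{z\le2\eta}|B|/\sqrt h=O_P(\sqrt{\log\log L})$. For $c<\eta$, the points $z>2\eta$ correspond to $|y|>L^7$ and contribute $o_P(1)$. The kernel bound above now gives (c) at the left end. The right end is symmetric.
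\end{proof}

Near the left end, $X$ will converge to the Gaussian process with covariance $\langle g_x,g_{x'}\rangle$ in $L^2(0,\infty)$, where
\[
g_x(y)=\frac{\sigma(x-y)}{\sqrt{\log(1+e^x)}},\qquad x\ge0.
\]
Let $\Sigma$ be the Gram matrix of $(g_0,\dot g_0)$. Let $g_\star$ be the element of their span with $\langle g_\star,g_0\rangle=1$ and $\langle g_\star,\dot g_0\rangle=0$. Then $m(x)=\langle g_\star,g_x\rangle$ is the mean of the limit process given height one and slope zero at the boundary. Put
\[
\alpha=\frac{30-40\ell}{16\ell-11}=25.1686\ldots,\qquad
\beta=\frac{24(1-\ell)}{16\ell-11}=81.5060\ldots .
\]

\begin{lemma}\label{lem:profile}
The first row of $\Sigma^{-1}$ is $(\gamma,-\beta)$, and $\det\Sigma=(16\ell-11)/(192\ell^2)$. Moreover $\ddot m(0)<0$, and $|m(x)|<1$ for all $x>0$.
\end{lemma}

\begin{proof}
Substitute $t=\sigma(-y)\in(0,\frac12)$, so that $|dy|=dt/\{t(1-t)\}$. Then $\sqrt\ell\,g_0=t$ and $\sqrt\ell\,\dot g_0=t(1-t)-t/(4\ell)$, and
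\[
\Sigma_{11}=\frac{2\ell-1}{2\ell},\qquad \Sigma_{12}=\frac{1-\ell}{8\ell^2},\qquad \Sigma_{22}=\frac{8\ell^2-3}{96\ell^3}.
\]
This gives the claims about $\Sigma$, and $g_\star=\gamma g_0-\beta\dot g_0=t(\beta t-\alpha)/\sqrt\ell$. With $\omega=e^x-1$, we have $m=J/J_0$, where
\[
J(\omega)=\int_0^{1/2}(\beta t-\alpha)\Big(\frac1{1-t}-\frac1{1+\omega t}\Big)dt,\qquad
J_0(\omega)=\sqrt{\ell\log(2+\omega)}.
\]
Here $J(0)=J_0(0)=\ell$ and $J'(0)=J_0'(0)=\frac14$. With $t_*=\alpha/\beta=0.3087\ldots$,
\begin{equation}\label{eq:J}
(1+\omega t_*)^2J'(\omega)=\frac14-\beta\int_0^{1/2}t(t-t_*)^2\,\frac{\omega\{2+\omega(t+t_*)\}}{(1+\omega t)^2}\,dt .
\end{equation}
The last fraction is at least $2\omega/(2+\omega)$, and $\beta\int_0^{1/2}t(t-t_*)^2dt=0.147\ldots>\frac18$. Using also $\log(2+\omega)\le\ell+\omega/2$, we get
\[
2(2+\omega)J'(\omega)\le\frac1{1+2t_*\omega},\qquad
2(2+\omega)J_0'(\omega)\ge\frac1{1+\omega/(4\ell)} .
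\]
Since $2t_*>1/(4\ell)$, it follows that $J<J_0$ for $\omega>0$ and $J''(0)<J_0''(0)$. Thus $m(x)<1$ for $x>0$, and $\ddot m(0)<0$.

It remains to show $J>-J_0$. The fraction in \eqref{eq:J} has $\omega$-derivative $2(1+\omega t_*)/(1+\omega t)^3>0$. So $J$ first increases and then decreases, and its infimum over any interval occurs at an end. From
\[
J(\omega)=(\beta-\alpha)\ell-\frac\beta2+\Big(\alpha+\frac\beta\omega\Big)\frac{\log(1+\omega/2)}\omega-\frac\beta{2\omega}
\]
we find $J(30)>-0.49$, $J(126)>-1.18$ and $J(\infty)>-1.71$. On $[0,30]$, $[30,126]$ and $[126,\infty)$, the function $J_0$ is at least $\ell>0.69$, $\sqrt5\,\ell>1.54$ and $\sqrt7\,\ell>1.83$, respectively. This completes the proof.
\end{proof}

Lemma~\ref{lem:profile} explains the exponent. A positive maximum at the boundary needs a large value and a nonpositive slope there. The lemma says that the cheapest path meeting these two constraints already has its global maximum at the boundary. The variance alone would suggest the exponent $1/\Sigma_{11}\approx3.59$, and the slope constraint raises it to $\gamma$. The last lemma transfers this picture to finite $a$, with $X$ viewed as a function of $x\in[0,a]$.

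\begin{lemma}\label{lem:regress}
Let $F=\sigma$ and $a\to\infty$. The vector $(U,V)=(X(0),\dot X(0))$ has covariance $\Sigma+O(1/a)$. Write the Gaussian regression of $X$ on $(U,V)$ as
\[
X=Um_a+V\tilde m_a+R,
\]
with $R$ independent of $(U,V)$. Then $|m_a|+|\tilde m_a|\le C(1+x)^{-1/2}$ on $[0,a]$. There are constants $x_0,\theta_0>0$ such that, for large $a$, both functions have second derivatives bounded by $C$ on $[0,x_0]$, and
\[
\ddot m_a\le-\theta_0\ \text{ on }[0,x_0],\qquad |m_a|\le1-\theta_0\ \text{ on }[x_0,a].
\]
\end{lemma}

\begin{proof}
The covariance of $X$ at $x=ac$ and $x'=ac'$ is
\[
\frac{\int_0^a\sigma(x-y)\sigma(x'-y)\,dy-a\,b(c)b(c')}{\sqrt{av(c)\cdot av(c')}},
\]
where $ab(c)=\log(1+e^x)-\log(1+e^{x-a})$. On compact sets of $(x,x')$, this covariance and its partial derivatives differ from those of $\langle g_x,g_{x'}\rangle$ by $O(1/a)$. This gives the first claim. It also shows that $m_a\to m$, and that $\tilde m_a$ converges, in $C^2$ on compact sets.

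Both $U$ and $V$ have the form $\int f\,dB$ with $|f(z)|\le C\sqrt a\,e^{-az}$. The covariance of such a variable with $X$ at $c$ is $\Cov\{s(Z;c),f(Z)\}/\sqrt{v(c)}$. For $c\le\frac12$, the numerator is $O(a^{-1/2})$ and $v(c)\asymp(1+x)/a$. For $c\ge\frac12$, the inequality $1-s(z;c)\le e^{-a(c-z)}$ bounds the numerator by $C\sqrt a\,e^{-a/2}+Cv(c)a^{-1/2}$, and $v(c)\ge1/(Ca)$. In both cases the covariance is $O((1+x)^{-1/2})$, which proves the bound on $m_a$ and $\tilde m_a$. The final inequalities follow from this bound for large $x$, and from Lemma~\ref{lem:profile} on compact sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regimes}}

\begin{proof}
\emph{Bounded shapes.} By passing to subsequences, assume that $a_n$ converges. Suppose first that the limit $a$ is positive, and let $F$ be any real-analytic sigmoid. We claim that $K_aB$ has full support in $C^1[0,1]$.

The support of a centered Gaussian measure is a closed subspace. So it suffices to show that a continuous linear functional $\mu$ with $\mu(K_aB)=0$ almost surely must be zero. For such a $\mu$, the function $z\mapsto\mu\{F'(a(\cdot-z))\}$ integrates to zero against $B$, and hence vanishes on $[0,1]$. It is real-analytic, so it vanishes on $\mathbb R$. It is also the convolution of the compactly supported distribution $\mu$ with $F'(a\,\cdot)$, whose Fourier transform is nonzero near the origin. The Fourier transform of $\mu$ is entire and vanishes near the origin, so $\mu=0$.

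Therefore $X$ has full support too, and the open set $\{f:f>0,\ f'<0\text{ on }[0,1]\}$ has positive probability. Lemma~\ref{lem:basic} and the portmanteau theorem give the assertion.

Now let $a=a_n\to0$. Put $t=c-\frac12$, $\iota_0=\int_0^1B_n$ and $\iota_1=\int_0^1(z-\frac12)B_n(z)\,dz$. The pair $(\iota_0,\iota_1)$ converges in law to independent centered normal variables with variances $1/12$ and $1/720$. Since $\sigma'(y)=\frac14+O(y^2)$ and $\sigma''(y)=-y/8+O(y^3)$, uniformly in $c$,
\[
N/\nu=\frac a4\{\iota_0+O_P(a^2)\},\qquad N'/\nu=-\frac{a^3}8\{t\iota_0-\iota_1+O_P(a^2)\}.
\]
Let $\bar Z_k$ be the mean of the covariate over $\mathcal R_k$. Then $b_k'=a/4+O(a^3)$ and $1-2b_k=-a(c-\bar Z_k)/2+O(a^3)$. With \eqref{eq:en}, this gives $(\log S^2)'=-a^2\{t/2+o_P(1)\}$. Thus
\[
(\log Q)'=a^2\{\iota_1/\iota_0-t/2+o_P(1)\}
\]
uniformly in $|t|\le\frac12$. The probability of strict monotonicity therefore has the same limit as $\Pr(|\iota_1/\iota_0|>\frac14)$. As $\sqrt{60}\,\iota_1/\iota_0$ is asymptotically standard Cauchy, part (i) follows.

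\medskip\noindent\emph{Location of the cut for diverging shapes.} Let $a\ge A$ as in Lemma~\ref{lem:couple}, and fix $y\in(0,1)$. Lemmas~\ref{lem:OU}(b) and~\ref{lem:couple}(a), applied to $[A^{-y},1-A^{-y}]\subset\mathcal I$, give
\begin{equation}\label{eq:escape}
\liminf_n\Pr(\hat d<A^{-y})\ge1-y .
\end{equation}
Taking $A=\min(a_n,\sqrt n)$ and then $y\downarrow0$ proves (ii).

For (iii), take $A=a$ from now on. By Lemma~\ref{lem:couple}(b,c), the supremum of $|q|$ off $\mathcal I$ is $o_P(u_T)$. So $\Pr(\hat c\in\mathcal I)\to1$, and Lemma~\ref{lem:OU}(b) shows that the probability in \eqref{eq:escape} converges to $1-y$. This is the uniform limit law.

\medskip\noindent\emph{A tail computation.} Let $M=\max_{\mathcal I}|R|$, which is independent of $(U,V)$. Take $M_T$ to be the maximum of $|O|$ over $\operatorname{logit}\mathcal I$. Lemmas~\ref{lem:OU}(a), \ref{lem:couple} and~\ref{lem:regress} show that, outside a negligible event,
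\begin{equation}\label{eq:M}
|M-M_T|\le\frac2L,\qquad \Big|M-\max_{\mathcal I}|q|\Big|\le\frac2L,\qquad \frac{u_T}2<M_T\le L^{1/3}+1 .
\end{equation}
Define
\[
H(u,w)=\Pr(U\ge u,\ V\le w),\qquad H^-(u,w)=\Pr(U\ge u,\ -1\le V\le w).
\]
Let $u_T/3\le u\le2L^{1/3}$ and $w=O(1/L)$, so that $uw\to0$ and $u^2/a\to0$. By Lemmas~\ref{lem:profile} and~\ref{lem:regress}, the density of $(U,V)$ at $(u+y_1/u,\ w-y_2/u)$, for $y_1,y_2\ge0$, is
\[
\frac{e^{-\gamma u^2/2}}{2\pi\sqrt{\det\Sigma}}
\]
times a factor that tends to $e^{-\gamma y_1-\beta y_2}$ and is at most $Ce^{-(\gamma y_1+\beta y_2)/2}$. Dominated convergence gives, uniformly in this range of $u$,
\[
H(u,w)\sim H^-(u,w)\sim C_0u^{-2}e^{-\gamma u^2/2},\qquad C_0=\frac1{2\pi\beta\gamma\sqrt{\det\Sigma}}.
\]
Hence, on the event \eqref{eq:M} and for $w'=O(1/L)$, both $H(M+w',w)$ and $H^-(M+w',w)$ equal
\[
\{1+o(1)\}\,C_0(2\pi)^{\gamma/2}\,T^{-\gamma}M_T^{-\gamma-2}\,\xi_T^{\gamma}.
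\]
By Lemma~\ref{lem:OU}(a), $\Pr(\xi_T>y,\ M_T>u_T/2)\le2\cdot2^{-y/2}$. So the variables
\[
(u_T/M_T)^{\gamma+2}\,\xi_T^\gamma\, I(M_T>u_T/2)
\]
are uniformly integrable, and their means tend to $\Gamma(\gamma+1)$. Negligible events contribute $o(\Psi(a))$. Recalling that $T\sim2L$, we conclude that for any events $\mathcal G$ with $\Pr(\mathcal G)\to1$,
\begin{equation}\label{eq:EH}
\E\{H(M+w',w)\}\sim\E\{H^-(M+w',w)I_{\mathcal G}\}
\sim\frac{C_0(2\pi)^{\gamma/2}\,\Gamma(\gamma+1)}{(2L)^{\gamma}(2\log L)^{1+\gamma/2}}=\frac{\Psi(a)}4 .
\end{equation}
In the remaining two steps we discard the negligible events above.

\medskip\noindent\emph{Upper bound.} Suppose $a\hat c\le L^{-2}$ and $q(\hat c)\ge0$. Then $q(\hat c)\ge M-2/L$ and $\dot q(\hat c)\le0$. Lemma~\ref{lem:couple}(b) yields $U\ge M-4/L$ and $V\le2/L$. If $q(\hat c)<0$, the same holds for $(-U,-V)$. Counting both signs and both ends, independence and \eqref{eq:EH} give
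\[
\Pr\{\hat d\le1/(aL^2)\}\le\{1+o(1)\}\Psi(a).
\]

\medskip\noindent\emph{Lower bound.} Let $\mathcal G$ be the event that $M\ge u_T/2$, that $|R|\le\sqrt{u_T}$ off $\mathcal I$, and that $|\ddot R|\le\sqrt{u_T}$ for $x\le x_0$. It depends only on $R$. By \eqref{eq:M} and Lemmas~\ref{lem:couple}(c) and~\ref{lem:regress}, $\Pr(\mathcal G)\to1$. Suppose that $\mathcal G$ occurs together with
\[
U\ge M+4/L,\qquad -1\le V\le-2/L .
\]
By \eqref{eq:EH}, this has probability $\{1+o(1)\}\Psi(a)/4$. We check that $0$ is then the unique maximizer of $|q|$ for large $n$.
\begin{itemize}
\item On $\mathcal I$, we have $|q|\le M+2/L<U-1/L\le q(0)$.
\item Off $\mathcal I$ and for $x\ge x_0$, we have $|q|\le(1-\theta_0)U+C+\sqrt{u_T}<q(0)$.
\item For $x\le x_0$, we have $\ddot X\le-\theta_0U+C+\sqrt{u_T}<0$. So $\dot q\le V+1/L<0$, and $q$ decreases strictly. By the previous case, its value at $x_0$ exceeds $-q(0)$.
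\end{itemize}
The two signs and two ends give four disjoint events. Hence $\Pr(\hat d=0)\ge\{1+o(1)\}\Psi(a)$, which completes (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}

\begin{proof}
Every sequence of shapes has a subsequence that is bounded or diverges. Part (i) therefore follows from Theorem~\ref{thm:regimes}(i,ii).

For (ii), the stated shape satisfies $a\le n^\kappa$, $\varepsilon_n\le1/(a\log^2a)$ and $\log a\sim\log(1/\varepsilon_n)$. Theorem~\ref{thm:regimes}(iii) gives $\Pr(\hat d_a\le\varepsilon_n)\sim\Psi(1/\varepsilon_n)$.

For the lower bound, fix $\theta>0$ with $\kappa(1+\theta)<1$, and put $A=\varepsilon_n^{-(1+\theta)}$. Let $a_n$ be arbitrary. After passing to a subsequence, one of three cases holds.
\begin{itemize}
\item If $a_n$ is bounded, Theorem~\ref{thm:regimes}(i) bounds $\Pr(\hat d\le\varepsilon_n)$ away from zero.
\item If $a_n\ge A$, so does \eqref{eq:escape} with $y=1/(1+\theta)$.
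\item If $a_n\to\infty$ and $a_n\le A$, then Theorem~\ref{thm:regimes}(iii) gives
\[
\Pr(\hat d\le\varepsilon_n)\ge\Pr(\hat d=0)\sim\Psi(a_n)\ge\Psi(A)\sim(1+\theta)^{-\gamma}\Psi(1/\varepsilon_n).
\]
\end{itemize}
Letting $\theta\downarrow0$ proves the theorem.
\end{proof}

\section{End-Cut Preference with a Laplace Surrogate}
\label{sec-laplace}

The maximizer of a differentiable Gaussian process can have an atom at an endpoint; see \citet{Majumdar} for integrated Brownian motion. In our problem the atom arises because the slope of $q$ at the boundary can have either sign, whatever the value of $q$ there. By Theorem~\ref{thm:regimes}(i), switching to the probit or arctangent sigmoid does not remove it.

A sigmoid that is exactly exponential on the negative half-line ties the slope to the value. This suggests the Laplace distribution function
\begin{equation}\label{eq:lap}
F(y)=\tfrac12e^{y}\quad(y\le0),\qquad F(y)=1-\tfrac12e^{-y}\quad(y\ge0),
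\end{equation}
which we use throughout this section. The criterion $Q$ is still continuously differentiable in $c$. Constants may now depend on $a$ and $\rho$.

\subsection{The Main Result}

\begin{theorem}\label{thm:laplace}
Let $F$ be given by \eqref{eq:lap}, and fix $a>0$.
\begin{enumerate}
\item[(i)] For every data set with covariate values in $[0,1]$, every local maximizer $c$ of $Q$ with $Q(c)>0$ satisfies $\min_jZ_j<c<\max_jZ_j$.
\item[(ii)] Under Assumption~\ref{asm}, there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\varepsilon\in(0,\frac14]$,
\[
\Pr(\hat d\le\varepsilon)\le C\exp\{-C^{-1}\min(\varepsilon^{-1/2},n^{1/4})\}.
\]
\item[(iii)] Under Assumption~\ref{asm}, $\liminf_n\Pr(\hat d\le\varepsilon)\ge\exp(-C\varepsilon^{-1/2})$ for all $\varepsilon\in(0,\frac14]$.
\end{enumerate}
\end{theorem}

For example, take $\varepsilon=n^{-1/2}$. The Laplace surrogate at any fixed shape makes an end cut with probability at most $Ce^{-n^{1/4}/C}$. The best-tuned logistic surrogate does so with probability $(\log n)^{-\gamma+o(1)}$.

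\subsection{Auxiliary Lemmas}

The first lemma is deterministic. It bounds the numerator at a maximizer in terms of the scores in the left child alone.

\begin{lemma}\label{lem:key}
If $c<1$ is a local maximizer of $Q$ and $Q(c)>0$, then
\[
|N(c)|\le2|D(c)|,\qquad\text{where}\quad D(c)=\sum_{j:Z_j<c}r_j\{1-e^{-a(c-Z_j)}\}.
\]
\end{lemma}

\begin{proof}
Since $F(y)-F'(y)=(1-e^{-y})_+$, we have $N'=a(N-D)$ and $0\le b_k'\le ab_k$. The latter gives $b_k'(1-2b_k)\le ab_k(1-b_k)$, so $(S^2)'\le aS^2$. At the maximizer,
\[
0\ge\frac{Q'}Q=\frac{2N'}N-\frac{(S^2)'}{S^2}\ge a\Big(1-\frac{2D}N\Big).\qedhere
\]
\end{proof}

An end cut thus requires either a large fluctuation in the small child or a statistic that is small everywhere. The next two lemmas estimate the probability of the second event. They use the classical fact that $K_a$ is a Green's operator: for continuous $g$, the function $f=K_ag$ is the unique solution of
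\begin{equation}\label{eq:green}
f-a^{-2}f''=g,\qquad f'(0)=af(0),\qquad f'(1)=-af(1).
\end{equation}

\begin{lemma}\label{lem:small-upper}
There is $C$ such that, for large $n$ and all integers $2\le p\le n^{1/4}$,
\[
\Pr(\|K_aB_n\|\le C^{-1}p^{-5/2})\le Ce^{-p/C}.
\]
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For $0\le i<p$, put $\psi_i(z)=\psi(pz-i)$ and $\zeta_i=\nu^{-1}\sum_jr_j\psi_i(Z_j)$. By \eqref{eq:green} and the symmetry of $K_a$,
\[
\zeta_i=-\int_0^1\psi_i'B_n=-\int_0^1(\psi_i'-a^{-2}\psi_i''')K_aB_n,
\qquad\text{so}\qquad |\zeta_i|\le Cp^2\|K_aB_n\|.
\]
Condition on which cell $(i/p,(i+1)/p]$ contains each $Z_j$. The $\zeta_i$ are then independent and centered, and $\zeta_i$ has variance $\nu^{-2}\sum_jr_j^2I(Z_j\in\text{cell }i)$. Unconditionally, this sum has mean $1/p$ and independent terms in $[0,\tau^2]$. By Chernoff's bound, all $p$ variances are at least $1/(2p)$, except with probability $p\exp\{-1/(8p\tau^2)\}\le e^{-p}$ for large $n$.

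When they are, the Berry--Esseen theorem bounds the conditional probability of $|\zeta_i|\le\frac14(2p)^{-1/2}$ by $0.2+C\tau\sqrt p\le\frac12$. So all $p$ of these inequalities hold with conditional probability at most $2^{-p}$. For $C$ large, the event in the lemma implies all of them.
\end{proof}

\begin{lemma}\label{lem:small-lower}
For $\theta\in(0,1)$ and $p\ge2$, let $\mathcal K$ be the set of $g\in C[0,1]$ with $\|K_ag\|\le\theta$ and $\sup_{[0,1/p]}|g|\le\theta p^2$. Then $\Pr(p^{5/2}B\in\mathcal K)\ge e^{-C_\theta p}$.
\end{lemma}

\begin{proof}
Write $B(z)=W(z)-zW(1)$, and let $W_2(c)=\int_0^c(c-z)W(z)\,dz$. Integrating \eqref{eq:green} twice and applying Gronwall's inequality gives
\[
\|K_aB\|\le C\{\|W_2\|+|W(1)|+|K_aB(0)|\}.
\]
So it suffices that each of these three terms be at most $\theta p^{-5/2}/C'$, for a large constant $C'$, and that $\sup_{[0,1/p]}|W|\le\theta p^{-1/2}/2$.

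These four events are symmetric and convex in $W$. By the Gaussian correlation inequality \citep{Royen}, their joint probability is at least the product of their probabilities. \citet{ChenLi} show that $y^{2/5}\log\Pr(\|W_2\|\le y)$ has a finite negative limit as $y\downarrow0$. The first event therefore has probability at least $e^{-C_\theta p}$. The next two have probabilities of order $p^{-5/2}$, and the last has a positive probability that does not depend on $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laplace}}

\begin{proof}
(i) Since $Q(c)>0$, the $Z_j$ are not all equal. If $c\le\min_jZ_j$, then $c<1$ and $D(c)=0$, which contradicts Lemma~\ref{lem:key}. Reflection excludes $c\ge\max_jZ_j$.

\medskip\noindent(ii) Let $p=\lfloor\min(\varepsilon^{-1/2},n^{1/4})\rfloor$, and suppose $\hat c\le\varepsilon\le p^{-2}$. Since $F(a)F(-a)\le S^2/\Omega\le\frac14$, we have $\|N\|\le C|N(\hat c)|$. Also
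\[
D(c)=\nu\int_0^cae^{-a(c-z)}B_n(z)\,dz.
\]
Lemma~\ref{lem:key} therefore gives
\[
\|K_aB_n\|\le Cp^{-2}\sup_{[0,p^{-2}]}|B_n|,
\]
which also holds trivially if $N\equiv0$. Outside the event in Lemma~\ref{lem:small-upper}, the supremum on the right is thus at least $p^{-1/2}/C$. Since $\tau p^{3/2}\le1$ for large $n$, \eqref{eq:max} bounds the probability of this by $2e^{-p/C}$. The right end is symmetric.

\medskip\noindent(iii) We combine a small-ball estimate with a Cameron--Martin shift, a standard method surveyed by \citet{LiShao}. It suffices to treat small $\varepsilon$. In this part, $C$ and $C_1$ do not depend on $\theta$ or $p$.

Let $\chi(x)=(1-x^2)_+^4$. On $[0,\frac12]$ we have $\chi\ge0.3$ and $\chi'(x)\le-3x$, while $\chi\le\frac13$ on $[\frac12,\infty)$. For large real $p$, set
\[
f_0(c)=e^{ac}\chi(pc),\qquad \tilde g=f_0-a^{-2}f_0'',\qquad g(c)=\tilde g(c)\min(1,p^2c/\theta).
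\]
By \eqref{eq:green}, $K_a\tilde g=f_0$. Since $\|\tilde g\|\le Cp^2$ and $\int(\tilde g')^2\le Cp^5$, we have
\[
g(0)=g(1)=0,\qquad \int(g')^2\le Cp^6/\theta,\qquad \int|g-\tilde g|\le C\theta .
\]
The set $\mathcal K$ is symmetric. The Cameron--Martin formula, Jensen's inequality and Lemma~\ref{lem:small-lower} give
\begin{equation}\label{eq:shift}
\Pr(p^{5/2}B-g\in\mathcal K)\ge\exp\Big\{-\frac1{2p^5}\int(g')^2\Big\}\Pr(p^{5/2}B\in\mathcal K)\ge e^{-C_\theta p}.
\end{equation}

On this event, let $f=p^{5/2}K_aB$. Then
\[
f-f_0=K_a(p^{5/2}B-g)+K_a(g-\tilde g).
\]
The second term has $C^1$ norm at most $C\theta$. The first is bounded by $\theta$. By \eqref{eq:green}, its derivative at $0$ is bounded by $a\theta$, and its second derivative on $[0,1/p]$ by $C\theta p^2$. Hence
\[
\|f-f_0\|\le C\theta,\qquad |f'-f_0'|(c)\le C\theta(1+p^2c)\quad(c\le1/p).
\]

Fix $\theta$ small enough. On $[0,1/(2p)]$ we then have $0<f\le C$ and $f'\le C-2p^2c$. So $f/\sqrt v$ is positive and strictly decreasing on $[C_1p^{-2},1/(2p)]$, for some constant $C_1$. For $c\ge1/(2p)$,
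\[
|f(c)|\le\tfrac13e^{a/p}I(c\le1/p)+C\theta,
\]
so $|f|/\sqrt v$ is smaller there than at $0$. Since $f/\sqrt v=p^{5/2}X$, the choice $p=\sqrt{2C_1/\varepsilon}$ gives
\[
\max_{[0,\varepsilon]}|X|>\max_{[\varepsilon,1]}|X|
\]
on the event in \eqref{eq:shift}. This is an open condition in $C[0,1]$. Lemma~\ref{lem:basic} and the portmanteau theorem complete the proof.
\end{proof}

\section{Discussion}
\label{sec-discussion}

The logistic surrogate does reduce ECP, and Theorem~\ref{thm:regimes} says by how much. In the range of part (iii), the null cut lies at distance $a^{-y}$ from the boundary, with $y$ asymptotically uniform on $(0,1)$. Lowering $a$ pulls these cuts inward but enlarges the atom at the boundary. Theorem~\ref{thm:floor} gives the optimum of this trade-off. The atom is also consistent with the simulations of \citet{Su25}, where the smallest shape tried, $a=\sqrt{50}$, showed stronger ECP than greedy search.

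Theorem~\ref{thm:floor} describes a rate of decay and should not be used as a numerical approximation. The constant $C_\star$ is about $1.6\times10^{24}$, so $\Psi$ exceeds one at the shapes $50\le a\le100$ recommended by \citet{Su25}, and the true atom there may be very small. Theorem~\ref{thm:laplace}(i), in contrast, is exact at every sample size and shape, with or without a signal.

Our probability bounds concern one split on one uninformative covariate, with no minimum node size imposed. The constants in Theorem~\ref{thm:laplace} depend on $a$, and we have not compared the two sigmoids as estimators of a true cutpoint. We also leave open whether some other fixed sigmoid improves on the order $\varepsilon^{-1/2}$ in the exponent.

\begin{thebibliography}{99}

\bibitem[Breiman et al.(1984)]{Breiman}
Breiman, L., Friedman, J., Olshen, R., and Stone, C.~(1984). \textit{Classification and Regression Trees}. Wadsworth.

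\bibitem[Cattaneo, Klusowski, and Tian(2022)]{CKT}
Cattaneo, M.~D., Klusowski, J.~M., and Tian, P.~M.~(2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

\bibitem[Cattaneo, Klusowski, and Yu(2025)]{CKY}
Cattaneo, M.~D., Klusowski, J.~M., and Yu, R.~(2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

\bibitem[Chen and Li(2003)]{ChenLi}
Chen, X.~and Li, W.~V.~(2003). Quadratic functionals and small ball probabilities for the $m$-fold integrated Brownian motion. \textit{Annals of Probability}, \textbf{31}: 1052--1077.

\bibitem[Darling and Erd\H{o}s(1956)]{DE}
Darling, D.~A.~and Erd\H{o}s, P.~(1956). A limit theorem for the maximum of normalized sums of independent random variables. \textit{Duke Mathematical Journal}, \textbf{23}: 143--155.

\bibitem[Leadbetter et al.(1983)]{LLR}
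Leadbetter, M.~R., Lindgren, G., and Rootz\'en, H.~(1983). \textit{Extremes and Related Properties of Random Sequences and Processes}. Springer.

\bibitem[LeBlanc and Crowley(1993)]{LeBlanc}
LeBlanc, M.~and Crowley, J.~(1993). Survival trees by goodness of split. \textit{Journal of the American Statistical Association}, \textbf{88}: 457--467.

\bibitem[Li and Shao(2001)]{LiShao}
Li, W.~V.~and Shao, Q.-M.~(2001). Gaussian processes: inequalities, small ball probabilities and applications. \textit{Handbook of Statistics}, \textbf{19}: 533--597.

\bibitem[Majumdar, Rosso, and Zoia(2010)]{Majumdar}
Majumdar, S.~N., Rosso, A., and Zoia, A.~(2010). Time to reach the maximum for a random acceleration process. arXiv:1001.1336.

\bibitem[Miller and Siegmund(1982)]{Miller}
Miller, R.~and Siegmund, D.~(1982). Maximally selected chi square statistics. \textit{Biometrics}, \textbf{38}: 1011--1016.

\bibitem[Peto and Peto(1972)]{Peto}
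Peto, R.~and Peto, J.~(1972). Asymptotically efficient rank invariant test procedures. \textit{Journal of the Royal Statistical Society, Series A}, \textbf{135}: 185--207.

\bibitem[Pollard(2002)]{Pollard}
Pollard, D.~(2002). \textit{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.

\bibitem[Royen(2014)]{Royen}
Royen, T.~(2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \textit{Far East Journal of Theoretical Statistics}, \textbf{48}: 139--145.

\bibitem[Segal(1988)]{Segal}
Segal, M.~R.~(1988). Regression trees for censored data. \textit{Biometrics}, \textbf{44}: 35--48.

\bibitem[Su(2025)]{Su25}
Su, X.~(2025). End-cut preference in survival trees. arXiv:2509.18477.

\bibitem[Su et al.(2024)]{Su24}
Su, X., Quaye, G.~E., Wei, Y., Kang, J., Liu, L., Yang, Q., Fan, J., and Levine, R.~A.~(2024). Smooth Sigmoid Surrogate (SSS): An alternative to greedy search in decision trees. \textit{Mathematics}, \textbf{12}(20): 3190.

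\bibitem[Xu, Cai, and Tan(2026)]{Xu}
Xu, Z., Cai, Y., and Tan, Y.~S.~(2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

\bibitem[Zhang and Luo(2025)]{Zhang}
Zhang, Z.~and Luo, H.~(2025). Stabilizing the splits through minimax decision trees. arXiv:2502.16758.

\bibitem[Zhou et al.(2025)]{Zhou}
Zhou, R., Xie, K., Liu, L., Xu, Z., Ding, J., and Su, X.~(2025). Enhanced survival trees. arXiv:2509.18494.

\end{thebibliography}
\end{document}
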